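# Finite termination of the modified Newton-type iteration with prescribed parameter matrices for generalized absolute value equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** In Yu, Chen and Han (2021), an inexact modified Newton-type iteration for the generalized absolute value equations (GAVE) $Ax-B|x|=b$ is shown to converge linearly under norm conditions, and the choice of its parameter matrix is left open. In this paper the parameter matrix may change from step to step and need not be positive semi-definite, but the whole list of matrices is fixed before $b$ and the starting point are given. It is proved that GAVE is uniquely solvable for every $b$ if and only if some finite list makes the iteration return an exact solution for every $b$ and every starting point. More generally, for any family of right-hand sides with basic solutions, a list that always returns those solutions exists if and only if a uniform global error bound holds. This covers the inversion of every piecewise affine bijection in abs-normal form. In dimension $n$, at most $(3n^2+1)2^n$ steps and $2^n+6n^2$ distinct matrices are needed, whatever the conditioning, and all but at most $2^n$ of the steps may be inexact. If $B$ has no zero column, then $2^n$ distinct matrices are necessary for any list that works for all $b$ on an open set of matrices $A$, as the list constructed here does in the uniquely solvable case.

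**2000 Mathematics Subject Classification.** 65F10, 65H10, 90C33

**Keywords.** Generalized absolute value equations; Modified Newton-type method; Inexact iteration; Finite termination; Error bound.

## 1 Introduction

Given $A,B\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, the generalized absolute value equations (GAVE) ask for $x\in\mathbb R^n$ with
$$F(x):=Ax-B|x|-b=0. \tag{1.1}$$
The case $B=I$ gives the absolute value equations (AVE)
$$Ax-|x|-b=0. \tag{1.2}$$
These equations contain the linear complementarity problem (LCP), and deciding their solvability is NP-hard [10, 12]. A survey is given in [8].

On the theoretical side, unique solvability is well understood. GAVE (1.1) has exactly one solution for every $b$ if and only if $A-BD$ is nonsingular for every diagonal matrix $D$ with entries in $[-1,1]$ [19]. Such a pair $(A,B)$ will be called *regular*.

On the algorithmic side, two kinds of methods are relevant here. Methods of the first kind read the signs of the current iterate and choose the next linear system accordingly. The generalized Newton method [11] terminates finitely under additional hypotheses [7, 16], but its LCP version can cycle for a P-matrix [2]. Pivoting methods [3, 13, 14] are also of this kind. Methods of the second kind fix the coefficient matrix beforehand, so that it is factorized only once. They include the modified Newton-type (MN) method of Wang, Cao and Chen [18],
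$$x^{k+1}=(A+\Omega)^{-1}(\Omega x^k+B|x^k|+b), \tag{1.3}$$
and its matrix splitting generalizations [9]. Their usual convergence theorems assume a contraction condition, and they give the solution only as a limit.

This work starts from the paper of Yu, Chen and Han [21], which allows a relative error in each linear solve of (1.3) and asks how $\Omega$ should be chosen. We determine how much can be achieved by that choice when $\Omega$ may vary along a list fixed in advance. The iteration then tests no signs and keeps no information other than its current iterate. Nevertheless, it can be made a direct method.

* For any family of right-hand sides with basic solutions (Definition 2.2), some finite list returns these solutions exactly from every starting point if and only if the residual bounds the error uniformly. Whenever some list halves the error on such a family, another list removes it altogether (Theorem 3.1).
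* A finite list that works for all $b$ and all starting points exists exactly for regular pairs. It can be chosen with at most $2^n+6n^2$ distinct matrices, and so that it still works after small changes of $A$ (Corollary 3.1).
* Every list with this robustness contains all the generalized Newton parameters $-BD$, where $D$ is diagonal with entries $\pm1$ (Theorem 4.1). Rational parameters tuned to a single matrix need exponential total size, even on a strongly contractive example (Theorem 4.2).

The lists are exponentially long, so these are structural results and no faster solver is claimed.

The closest classical result is the finite termination of Richardson's method for symmetric positive definite linear systems, with reciprocal eigenvalues as step sizes; see [20]. The idea of a fixed sequence of moves that sends every unknown initial state to one state comes from synchronizing automata [17] and sensorless manipulation [5]. It is also known that every piecewise affine map is computed by some finite rectifier network [1]. Such a network may use any number of auxiliary variables, whereas (1.3) has none and sees the problem only through $F$. To our knowledge, no finite termination theorem of the present kind is known for GAVE.

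Section 2 describes the method. Its finite termination is established in Section 3, and the lower bounds are proved in Section 4. Section 5 closes the paper with the remaining questions.

**Notations.** $\|\cdot\|$ denotes the Euclidean or spectral norm, and $L=\|A\|+\|B\|$ is a Lipschitz constant of $F$. The vector $e_i$ is the $i$-th unit vector and $e$ is the vector of ones. For real $t$, $t^+=\max\{t,0\}$ and $t^-=\max\{-t,0\}$. A *signature matrix* is a matrix $D=\mathrm{diag}(d_1,\dots,d_n)$ with $d_i=\pm1$, and its orthant is $\mathcal O_D=\{x: Dx\ge0\}$. Piecewise affine maps are continuous and have finitely many pieces.

## 2 Modified Newton-type iteration with prescribed parameters

In this section the iteration of [18, 21] is stated with a list of parameter matrices.

**Definition 2.1.** A *schedule* is a finite list $(\Omega_0,\dots,\Omega_{N-1})$ of real $n\times n$ matrices such that every $A+\Omega_k$ is invertible.

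**Algorithm 2.1.** *(The scheduled MN iteration method)* Take a schedule, tolerances $\theta_k\in[0,1)$ and $x^0\in\mathbb R^n$. For $k=0,\dots,N-1$, choose $x^{k+1}$ with
$$\|(A+\Omega_k)x^{k+1}-(\Omega_kx^k+B|x^k|+b)\|\le\theta_k\|F(x^k)\|. \tag{2.1}$$

Unless tolerances are mentioned, all $\theta_k$ are zero. With $K_k=(A+\Omega_k)^{-1}$, a step reads
$$x^{k+1}=x^k-K_k\big(F(x^k)-r^k\big),\qquad \|r^k\|\le\theta_k\|F(x^k)\|. \tag{2.2}$$
We call $K_k$ the *gain* of the step. Every invertible matrix is the gain of some step. By (2.2), an iterate that solves (1.1) is never moved again.

**Remark 2.1.** For the scalar equation $ax-|x|=b$ with $a>1$, the schedule $(1,-1,1)$ is exact. Indeed, $x^1\ge b/(a+1)$ for every $x^0$. If $b\ge0$, then $x^2=b/(a-1)$. If $b<0$, then $x^2\le b/(a+1)<0$, and so $x^3=b/(a+1)$.

**Remark 2.2.** The positive semi-definiteness of $\Omega$ assumed in [18, 21] has to be given up. Let $B=I$, and let $x^0$ be close to a solution with positive entries. Each step multiplies the error by $K_k(\Omega_k+I)$, which is nonsingular when $\Omega_k$ is positive semi-definite. A nonzero error then never becomes zero.

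**Definition 2.2.** A solution $x^*$ of GAVE (1.1) is *basic* if $x^*\in\mathcal O_D$ for some signature matrix $D$ with $A-BD$ nonsingular.

If $b$ lies outside the ranges of the singular matrices $A-BD$, which form a null set, then all solutions are basic. For a regular pair this is so for every $b$.

Let $x^*\in\mathcal O_D$ be a solution, with $A-BD$ nonsingular. If $B|x^k|=BDx^k$, then $F(x^k)=(A-BD)(x^k-x^*)$, and the exact step with $\Omega_k=-BD$ gives $x^{k+1}=x^*$. We call this the *Newton step for $D$*. The task is therefore to steer an unknown iterate into $\mathcal O_D$ by moves that are linear in the residual and fixed in advance. This has to succeed however close $x^*$ is to the boundary of $\mathcal O_D$, and however far $x^0$ is from $x^*$.

## 3 Convergence analysis

In this section the steering is first done with singular gains, one coordinate at a time. A margin in the resulting inequalities then permits invertible gains and inexact solves.

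**Definition 3.1.** Let $K_0,\dots,K_{m-1}$ be arbitrary $n\times n$ matrices, let $F(x^*)=0$, and let $\eta\in[0,1]$. An *$\eta$-run* with these gains is a sequence $x^0,\dots,x^m$ satisfying
$$\|x^{k+1}-x^k+K_kF(x^k)\|\le\eta\|x^k-x^*\|.$$
A $0$-run is called *exact*.

**Lemma 3.1.** Suppose that $\|K_k\|\le\kappa$ for all $k$, and put $\Gamma=m(2+\kappa L)^m$. Let $\{x^k\}$ be an $\eta$-run, and let $\{\bar x^k\}$ be the exact run with $\bar x^0=x^0$. Then, for $k\le m$,
$$\|x^k-x^*\|\le\Gamma\|x^0-x^*\|,\qquad \|x^k-\bar x^k\|\le\Gamma\eta\|x^0-x^*\|.$$

**Proof.** Put $\nu=2+\kappa L$. Each map $x\mapsto x-K_kF(x)$ fixes $x^*$ and has Lipschitz constant $\nu-1$. Hence $\|x^k-x^*\|\le\nu^k\|x^0-x^*\|$. It follows that
$$\|x^{k+1}-\bar x^{k+1}\|\le\nu\|x^k-\bar x^k\|+\eta\nu^k\|x^0-x^*\|,$$
and induction gives $\|x^k-\bar x^k\|\le k\nu^{k-1}\eta\|x^0-x^*\|$. ∎

The next lemma is the core of the paper. Its only global hypothesis is the error bound
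$$\|F(x)\|\ge\sigma\|x-x^*\|\qquad\text{for all }x\in\mathbb R^n. \tag{3.1}$$

**Lemma 3.2.** Let $\sigma>0$, $s\in\{-1,1\}$ and $Be_i\ne0$. There exist $m\le3n$ gains of the form $e_i\ell_k^\top$ and a number $\gamma>0$, depending only on $A,B,\sigma,i,s$, with the following property. For every $b$ having a solution $x^*$ that satisfies (3.1) and $sx_i^*\ge0$, the exact run from any $x^0$ ends with
$$s\,x_i^m\ge\gamma\|x^0-x^*\|. \tag{3.2}$$

**Proof.** Replacing the variable $x_i$ by $sx_i$, we may assume that $s=1$. Put $u=(A-B)e_i$ and $v=(A+B)e_i$, so that $u\ne v$. Only $t=x_i$ changes during the run, and the residual is
$$g+t^+u-t^-v,$$
where the vector $g$ stays constant. A step adds to $t$ a linear function of this residual, chosen in advance. Taking $t=-y$ in (3.1) and using $x_i^*\ge0$ gives
$$\|g-yv\|\ge\sigma y\qquad\text{for all }y\ge0. \tag{3.3}$$
If $v=0$, then (3.3) cannot hold and there is nothing to prove. So let $v\ne0$.

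Write $t_0=x_i^0$. The pairs $(t_0,g)$ satisfying (3.3) form a closed cone, and the final value of $t$ is a continuous, positively homogeneous function of $(t_0,g)$. It suffices to make this function positive at every nonzero point of the cone. By compactness it is then at least a constant multiple of $|t_0|+\|g\|$, hence of $\|F(x^0)\|$, and (3.2) follows from (3.1).

*A collecting procedure.* In each case below, certain coordinates $h_1,\dots,h_p$ of the residual do not depend on $t$. Put $H=\max_j|h_j|$, with $H=0$ if $p=0$. Let $q\in(0,1]$ be fixed, and let $c$ depend only on $g$. Suppose that, for every linear form $a$ in $h_1,\dots,h_p$, a step $t\mapsto t'$ is available with
$$t'\le-qt^-+c+a. \tag{3.4}$$
Apply three such steps, with the forms $a/q^2$, $-2a/q$ and $a$. The successive negative parts $y_0,\dots,y_3$ of $t$ satisfy
$$y_1\ge qy_0-c^+-a/q^2,\qquad y_2\ge qy_1-c^++2a/q,\qquad y_3\ge qy_2-c^+-a.$$
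Using $y_2\ge0$ gives $y_3\ge-a-c^+$. Using $y_1\ge0$ gives $y_3\ge a-2c^+$. Chaining all three inequalities gives $y_3\ge q^3y_0-3c^+$. Thus
$$y_3\ge\max\{q^3y_0,|a|\}-3c^+.$$
Given $R>0$, do this with $a=Rq^{-3p}h_j$ for $j=1,\dots,p$. In $3p$ steps, $t$ is changed into a number $\hat t$ with
$$\hat t^{\,-}\ge\max\{q^{3p}t^-,\,RH\}-3p\,c^+. \tag{3.5}$$

*Case 1: $u$ and $v$ are linearly independent.* Complete them to a basis by $f_1,\dots,f_p$, where $p=n-2$, and write $g=-zu+wv+\sum_jh_jf_j$. The residual is
$$(t^+-z)u-(t^--w)v+\sum_jh_jf_j.$$
A step may therefore add to $t$ any fixed linear combination of $t^+-z$, $t^--w$ and the $h_j$. When $w>0$, take $y=w$ in (3.3). This shows that
$$w\le C(|z|+H), \tag{3.6}$$
where $C>0$ depends only on $\sigma$ and the basis. For $w\le0$, (3.6) is trivial. Set
$$R=2C+1,\qquad \alpha=2C+3p+2,\qquad \beta=\alpha+R,\qquad M=4(3p+2)(1+\beta).$$
Perform the following $3p+6=3n$ steps:
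$$\begin{aligned}
t_1&=t_0-2(t_0^+-z)=2z-|t_0|,\\
t_2&=t_1-(t_1^+-z)+\tfrac12(t_1^--w)=z-\tfrac12(t_1^-+w),\\
t_3&=t_2+M(t_2^+-z),\\
t_4&=\text{the result of collecting from }t_3\text{ with the steps }t\mapsto z-t^-+a,\\
t_5&=t_4-(t_4^+-z)=z-t_4^-,\\
t_6&=t_5+2(t_5^--w)-\alpha(t_5^+-z)=|t_5|+\alpha(z-t_5^+)-2w,\\
t_7&=t_6+\beta(t_6^+-z).
\end{aligned}$$
Put $Y=t_4^-$, so that $t_5=z-Y$. By (3.5) with $q=1$ and $c=z$,
$$Y\ge\max\{t_3^-,RH\}-3pz^+. \tag{3.7}$$

Suppose first that $z\le0$. Then $t_5\le0$ and $t_6\ge Y-\alpha|z|-2w$. Consequently
$$t_7\ge t_6+\beta|z|\ge Y+R|z|-2w\ge R(H+|z|)-2w.$$
By (3.6), the last expression is positive unless $z=w=H=0$. In that remaining case $t_7\ge Y\ge t_3^-=|t_0|/2$, which is positive when $t_0\neq0$.

Suppose next that $z>0$ and $Y\ge z$. Again $t_5\le0$, and (3.6) and (3.7) give
$$t_6=Y+(\alpha-1)z-2w\ge(R-2C)H+(\alpha-1-3p-2C)z\ge z.$$
Hence $t_7\ge t_6>0$.

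Suppose finally that $z>0$ and $Y<z$. Then $0<t_5\le z$, so $t_6\ge z-2w$ and
$$t_7\ge t_6+\beta(t_6-z)\ge z-2(1+\beta)w. \tag{3.8}$$
This is positive if $w\le0$, so let $w>0$. By (3.7), $t_3>-(3p+1)z$. If $t_2\le0$, then $t_3\le-Mz$, a contradiction. Therefore $t_2>0$, and
$$-(3p+1)z<t_3=z+(M+1)(t_2-z)\le z-Mw/2.$$
It follows that $w<2(3p+2)z/M=z/(2(1+\beta))$. Now (3.8) gives $t_7>0$.

*Case 2: $u=\lambda v$, where necessarily $\lambda\ne1$.* Complete $v$ to a basis by $f_1,\dots,f_p$, where $p=n-1$, and write $g=-zv+\sum_jh_jf_j$. The residual is $(\lambda t^+-t^--z)v+\sum_jh_jf_j$. When $z<0$, take $y=-z$ in (3.3). This shows that
$$z^-\le CH \tag{3.9}$$
for a constant $C>0$. The available steps are $t\mapsto S_\mu(t)+a$, where $\mu\in\mathbb R$ and
$$S_\mu(t)=t-\mu(\lambda t^+-t^--z)=(1-\mu\lambda)t^++(\mu-1)t^-+\mu z.$$

Let $\lambda<1$. Fix $\mu>1$ with $\mu\lambda<1$, and put $q=\min\{1,1-\mu\lambda,\mu-1\}$. Then $S_\mu(t)\ge q|t|+\mu z$, so (3.4) holds for the variable $-t$ with $c=-\mu z$. Set $t_1=S_\mu(t_0)$ and collect, obtaining $t_2$ with
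$$t_2^+\ge\max\{q^{3p}t_1^+,RH\}-3p\mu z^-.$$
Finish with $t_3=S_\mu(t_2)\ge qt_2^++\mu z$. Take $R>(3p+1)\mu C/q$. There are three possibilities:

* If $z>0$, then $t_3>0$.
* If $z\le0<H$, then $t_3\ge(qR-(3p+1)\mu C)H>0$.
* If $z\le0$ and $H=0$, then $z=0$ by (3.9), and $t_3\ge q^{3p+2}|t_0|$.

This uses $3n-1$ steps.

Let $\lambda>1$. Put $\mu=2/(\lambda+1)$ and $q=(\lambda-1)/(\lambda+1)$, so that $S_\mu(t)=-q|t|+\mu z$. Set $t_1=S_\mu(t_0)$ and collect, obtaining $t_2$ with
$$Y:=t_2^-\ge\max\{q^{3p}t_1^-,RH\}-3p\mu z^+.$$
Finish with
$$t_3=S_{1/\lambda}(t_2)=z/\lambda-(1-1/\lambda)Y,\qquad t_4=S_2(t_3)=(1-2\lambda)t_3^++t_3^-+2z.$$
If $z>0$, then $t_3^+\le z/\lambda$, and so $t_4\ge z/\lambda>0$. If $z\le0$, then $t_3\le0$ and $t_4\ge(1-1/\lambda)Y-2CH$. Take $R>2C/(1-1/\lambda)$. Then $t_4>0$ when $H>0$. When $H=0$, we have $z=0$ and $t_4\ge(1-1/\lambda)q^{3p+1}|t_0|$. This uses $3n$ steps, and the proof is complete. ∎

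The main theorem can now be proved. It makes no assumption on the pair $(A,B)$.

**Theorem 3.1.** Let $\mathcal R\subseteq\mathbb R^n$ be nonempty, and suppose that GAVE (1.1) has a basic solution $x^*(b)$ for each $b\in\mathcal R$. The following statements are equivalent.

(i) There is $\sigma>0$ such that (3.1) holds with $x^*=x^*(b)$ for every $b\in\mathcal R$.

(ii) Some schedule gives $\|x^N-x^*(b)\|\le\frac12\|x^0-x^*(b)\|$ for all $b\in\mathcal R$ and $x^0\in\mathbb R^n$.

(iii) Some schedule gives $x^N=x^*(b)$ for all $b\in\mathcal R$ and $x^0\in\mathbb R^n$.

Suppose that they hold. Let $\mathcal D$ be any set of signature matrices $D$, with $A-BD$ nonsingular, whose orthants together contain all the $x^*(b)$. Then the schedule in (iii) can be chosen with
$$N\le(3n^2+1)|\mathcal D|.$$
It has one Newton step for each $D\in\mathcal D$. Its other steps use at most $6n^2$ distinct matrices, which are rational and depend only on $A,B,\sigma$. There is $\theta>0$ such that (iii) remains true when these other steps are performed with tolerance $\theta$.

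**Proof.** Clearly (iii) implies (ii). Assume (ii). By (2.2),
$$\|x^{k+1}-x^k\|\le\|K_k\|\,\|F(x^k)\|,\qquad \|F(x^{k+1})\|\le(1+L\|K_k\|)\|F(x^k)\|.$$
Hence $\frac12\|x^0-x^*(b)\|\le\|x^N-x^0\|\le C\|F(x^0)\|$, where $C$ is independent of $b$ and $x^0$. This is (i).

Assume (i). If $B=0$, a single Newton step suffices, so let $B\ne0$. For $s=\pm1$ and $Be_i\ne0$, let $W_{i,s}$ be the list of gains from Lemma 3.2. If $Be_i=0$, let $W_{i,s}$ be empty. These lists contain at most $6n^2$ gains in total. Let $\kappa$ bound their norms, and let $\gamma$ be the smallest of their constants in (3.2). Take $\Gamma$ from Lemma 3.1 with $m=3n^2$, and put
$$\eta=\min\{1,\ \gamma/(n\Gamma^2)\}.$$

Fix $b\in\mathcal R$, and choose $D\in\mathcal D$ with $x^*=x^*(b)\in\mathcal O_D$. Consider any $\eta$-run along
$$W_{1,d_1},\ W_{2,d_2},\ \dots,\ W_{n,d_n}. \tag{3.10}$$
Let $y^0$ be its starting point and $y^i$ the point reached after $W_{i,d_i}$. If $Be_i\ne0$, then Lemmas 3.1 and 3.2 give
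$$d_iy_i^i\ge(\gamma-\Gamma\eta)\|y^{i-1}-x^*\|.$$
For $j>i$, an exact run along $W_{j,d_j}$ leaves the $i$-th coordinate unchanged. Two more applications of Lemma 3.1 therefore give
$$|y_i^j-y_i^{j-1}|\le\Gamma\eta\|y^{j-1}-x^*\|\le\Gamma^2\eta\|y^{i-1}-x^*\|.$$
It follows that
$$d_iy_i^n\ge(\gamma-n\Gamma^2\eta)\|y^{i-1}-x^*\|\ge0.$$
Thus $B|y^n|=BDy^n$, and the Newton step for $D$ takes $y^n$ to $x^*$.

It remains to realize these runs by Algorithm 2.1. Invertible matrices are dense. So, for each of the gains $K$, there is a rational matrix $\Omega$ for which $K'=(A+\Omega)^{-1}$ exists and $L\|K'-K\|\le\eta/3$. Choose $\theta\in(0,1)$ with $\theta L\|K'\|\le\eta/3$ for all these finitely many $K'$. By (2.2), a step with $\Omega$ and tolerance $\theta$ satisfies
$$\|x^{k+1}-x^k+KF(x^k)\|\le\tfrac23\eta\|x^k-x^*\|. \tag{3.11}$$

For each $D\in\mathcal D$, form the block consisting of (3.10), realized in this way, followed by the Newton step for $D$. Concatenate the blocks in any order. Whatever the earlier blocks have done, the block of an orthant containing $x^*$ ends at $x^*$, and all later steps stay there. Each block has at most $3n^2+1$ steps. ∎

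Taking $\mathcal R=\mathbb R^n$ gives a characterization of unique solvability.

**Corollary 3.1.** The pair $(A,B)$ is regular if and only if some schedule makes $x^N$ a solution of GAVE (1.1) for all $b,x^0\in\mathbb R^n$. In that case the schedule can be chosen with at most $(3n^2+1)2^n$ steps and at most $2^n+6n^2$ distinct matrices. The same schedule then works for $(\tilde A,B)$, for every $\tilde A$ in a neighbourhood of $A$.

**Proof.** Let $(A,B)$ be regular. For all $x$ and any solution $x^*$, we have $F(x)=(A-BD)(x-x^*)$ with some diagonal $D$ whose entries lie in $[-1,1]$. By compactness, (3.1) holds with one $\sigma$ for all $b$. Theorem 3.1 then provides the schedule.

For $\tilde A$ near $A$, the pair $(\tilde A,B)$ is regular and all matrices $\tilde A+\Omega_k$ are invertible. Let $x^*$ solve the perturbed equation, and let $F$ be the residual of the unperturbed equation with right-hand side $Ax^*-B|x^*|$. The perturbed residual is $F(x)+(\tilde A-A)(x-x^*)$. Hence (3.11) still holds with $\eta$ in place of $\frac23\eta$, provided that $\|\tilde A-A\|$ is below a bound independent of $x^*$. The steering argument is unchanged, and the Newton steps are exact for $\tilde A$.

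Conversely, suppose that such a schedule exists. Then every $b$ has a solution. For almost every $b$ all solutions are basic, so there are finitely many. For these $b$, the continuous map $x^0\mapsto x^N$ has finite range and is therefore constant. By continuity in $b$, it is constant for every $b$. Since it fixes each solution, the solution is unique. ∎

Theorem 3.1 also applies to pairs that are not regular.

**Corollary 3.2.** Suppose that, for a given $b$, GAVE (1.1) has exactly one solution $x^*$, that $x^*$ is basic, and that $Ax=B|x|$ only for $x=0$. Then some schedule with at most $3n^2+1$ steps reaches $x^*$ from every starting point.

**Proof.** The ratio $\|F(x)\|/\|x-x^*\|$ is positive and continuous for $x\ne x^*$. Near $x^*$ it is constant along rays from $x^*$. For large $\|x\|$ it is bounded away from zero by the last hypothesis. So (3.1) holds, and Theorem 3.1 applies with $|\mathcal D|=1$. ∎

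This schedule uses the orthant of $x^*$, so it is not a way of finding that orthant.

Every piecewise affine map $G:\mathbb R^p\to\mathbb R^p$ has an *abs-normal form* [6]
$$G(y)=c_1+G_1y+G_2|z|,\qquad z=c_2+Zy+T|z|,$$
where $T$ is strictly lower triangular. The equation $G(y)=c$ is then GAVE (1.1) in the unknown $x=(y,z)$, with
$$A=\begin{pmatrix}G_1&0\\-Z&I\end{pmatrix},\qquad B=\begin{pmatrix}0&-G_2\\0&T\end{pmatrix},\qquad b=\begin{pmatrix}c-c_1\\c_2\end{pmatrix}. \tag{3.12}$$

**Corollary 3.3.** If $G$ is a piecewise affine bijection, then a single schedule for (3.12) returns $y=G^{-1}(c)$ for every $c\in\mathbb R^p$ and every starting point.

**Proof.** Since $T$ is strictly lower triangular, the second equation defines a Lipschitz function $z(y)$. Forward substitution gives $\|z-z(y)\|\le C\|F(y,z)\|$, and hence $\|G(y)-c\|\le C'\|F(y,z)\|$, with constants independent of $c$. The inverse of a piecewise affine bijection is piecewise affine and therefore Lipschitz [15]. Thus (3.1) holds uniformly in $c$.

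The finitely many closed sets $\{y:|z(y)|=D'z(y)\}$, where $D'$ is a signature matrix, cover $\mathbb R^p$. Those with nonempty interior already cover it. On each of these, $G$ is affine with Jacobian $G_1+G_2D'(I-TD')^{-1}Z$, which is nonsingular because $G$ is injective. For any signature matrix $D$ with lower block $D'$, this Jacobian is the Schur complement of $I-TD'$ in $A-BD$. So every solution is basic, and Theorem 3.1 applies. ∎

Next, let all the steps be inexact.

**Corollary 3.4.** Take a schedule satisfying Theorem 3.1(iii). There is $C>0$ such that, if all tolerances are at most $\theta\le1/C$, then
$$\|x^N-x^*(b)\|\le C\theta\|x^0-x^*(b)\|\qquad(b\in\mathcal R,\ x^0\in\mathbb R^n).$$
Hence cyclic repetition of the schedule converges from every starting point. The convergence is linear if $C\theta<1$, and superlinear from cycle to cycle if $\theta_k\to0$.

**Proof.** Let $\kappa=\max_k\|K_k\|$. The iterates form an $\eta$-run with $\eta=\kappa L\theta$, and the exact run ends at $x^*(b)$. Apply Lemma 3.1 with $m=N$, and take $C=\Gamma\kappa L$. ∎

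**Remark 3.1.** The last assertion is a global counterpart of the local theorem of Dembo, Eisenstat and Steihaug [4]. It applies to the tolerances $\theta_k=\min\{0.5,1/\max\{1,k-10\}\}$ used in the experiments of [21].

**Remark 3.2.** For AVE (1.2), all matrices in the schedule are rational. Concatenating all finite lists of rational matrices therefore gives one infinite sequence that depends only on $n$. If steps with singular $A+\Omega_k$ are skipped, this sequence solves every AVE with $(A,I)$ regular, after a number of steps bounded in terms of $A$ alone.

Finally, if the solution set is finite and has more than one point, continuity prevents any schedule from succeeding for all $x^0$. The exceptional set can nevertheless be made as small as desired.

**Theorem 3.2.** Let $A,B$ be arbitrary, let $\delta\in(0,1)$, and let $(b,x^0)$ have any probability distribution $\mathbb P$. There is a schedule with at most $2^{n+1}\lceil\log_{3/2}(1/\delta)\rceil$ steps such that
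$$\mathbb P\big(\text{(1.1) has a basic solution and }F(x^N)\ne0\big)\le\delta.$$

**Proof.** Partition the event that a basic solution exists into events $E_D$, where $A-BD$ is nonsingular and, on $E_D$, a solution lies in $\mathcal O_D$. Fix $D$. Let $x$ be the iterate produced by the steps chosen so far, and put $U=E_D\cap\{F(x)\ne0\}$. Suppose that $\mathbb P(U)>0$.

By Fubini's theorem, there is a vector $\ell$ with $\ell^\top F(x)\ne0$ almost surely on $U$. After a change of sign, $\ell^\top F(x)>0$ on at least half of the mass of $U$. The gain $I-R\,De\,\ell^\top$ is invertible for all large $R$, and it moves $x$ to
$$x-F(x)+R\big(\ell^\top F(x)\big)De.$$
For large $R$, this point lies in $\mathcal O_D$ on at least a third of the mass of $U$. The Newton step for $D$ then solves these instances.

Repeating this $\lceil\log_{3/2}(1/\delta)\rceil$ times leaves at most $\delta\,\mathbb P(E_D)$ of $E_D$ unsolved. Treat each $D$ in turn and sum. ∎

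## 4 Lower bounds

In this section it is shown that the factor $2^n$ is not an artifact of the construction. Both bounds hold even when $x^0$ is fixed, and both rest on the following observation.

**Lemma 4.1.** Fix $B$, $x^0$ and a list $(\Omega_k)$. Let $\mathcal A$ be a single matrix or a nonempty open set of matrices. Suppose that, for every $A\in\mathcal A$, the pair $(A,B)$ is regular and the list is a schedule that solves GAVE (1.1) from $x^0$ for all $b$. Then, for each signature matrix $D$,
$$(A-BD)^{-1}=P \tag{4.1}$$
on a nonempty relatively open subset of $\mathcal A$. Here the entries of $P$ are fixed polynomials, with integer coefficients, in the entries of $A$, $B$ and $K_0,\dots,K_{N-1}$.

**Proof.** The pairs $(A,b)$ for which $D(A-BD)^{-1}b$ has positive entries form a nonempty open subset of $\mathcal A\times\mathbb R^n$. On it, $x^N=(A-BD)^{-1}b$. This set is covered by finitely many closed sets of the form
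$$\{(A,b):x^k\in\mathcal O_{D_k}\text{ for }0\le k<N\}.$$
One of them contains a nonempty open product set in that subset. There,
$$x^{k+1}=\big(I-K_k(A-BD_k)\big)x^k+K_kb.$$
Hence $x^N=Pb+P'x^0$, where $P$ has the stated form and $P'$ does not depend on $b$. Comparing the coefficients of $b$ gives (4.1). ∎

**Theorem 4.1.** Under the hypotheses of Lemma 4.1, let $\mathcal A$ be open. Then, for every signature matrix $D$, some $\Omega_k$ equals $-BD$. In particular, if $B$ has no zero column, the schedule contains at least $2^n$ distinct matrices.

**Proof.** Regard the entries of $A$ as variables, and put $\Delta(A)=\prod_k\det(A+\Omega_k)$. By Cramer's rule, $\det P=Q(A)/\Delta(A)^r$ for some polynomial $Q$ and some positive integer $r$. By (4.1),
$$\det(A-BD)\,Q(A)=\Delta(A)^r$$
on an open set, and hence identically.

The determinant is an irreducible polynomial, so $\det(A-BD)$ divides some $\det(A+\Omega_k)$. These two polynomials have the same homogeneous part of top degree, and so they are equal. Substituting $X=A-BD$ gives
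$$\det(X+\Omega_k+BD)=\det X\qquad\text{for all }X.$$
The terms of degree $n-1$ give $\mathrm{tr}\big(\mathrm{adj}(X)(\Omega_k+BD)\big)=0$ for all $X$. Adjugates span $\mathbb R^{n\times n}$, so $\Omega_k=-BD$. ∎

**Remark 4.1.** Let $(A,B)$ be regular, and let $B$ have no zero column. By Corollary 3.1 and Theorem 4.1, the least number of distinct coefficient matrices in a schedule that is exact near $A$ lies between $2^n$ and $2^n+6n^2$. The least number of steps lies between $2^n$ and $(3n^2+1)2^n$.

Tuning the parameters to one matrix $A$ does not give a schedule of polynomial size either.

**Theorem 4.2.** For $n\ge2$, let $A=4^nI$ and $B=ea^\top$, where $a=(1,2,\dots,2^{n-1})^\top$. Then $\|A^{-1}\|\|B\|<1/2$. Suppose that a schedule solves GAVE (1.1) from $x^0=0$ for all $b$. Suppose also that its entries are rational, with numerators and denominators at most $2^\beta$ in absolute value, where $\beta\ge1$. Then it contains at least
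$$\frac{c\,2^n}{\beta n^2}$$
distinct matrices, where $c>0$ is an absolute constant.

**Proof.** We have $\|A^{-1}\|\|B\|<2^{-n}\sqrt{n/3}<1/2$, so the pair is regular.

For a matrix $\Omega$ in the schedule, let $Q$ be the diagonal matrix whose $i$-th entry is the product of the denominators in row $i$ of $\Omega$. The integer matrix $E_\Omega=Q(A+\Omega)$ has entries at most $2^{\beta n}(4^n+2^\beta)\le2^{4\beta n}$ in absolute value. Hence
$$1\le|\det E_\Omega|\le2^{5\beta n^2},\qquad (A+\Omega)^{-1}=\frac{\mathrm{adj}(E_\Omega)\,Q}{\det E_\Omega}.$$

Let $p\le2^n$ be an odd prime, and suppose that it divides none of the numbers $\det E_\Omega$. Then all gains have denominators prime to $p$. By Lemma 4.1, the same is true of every $(A-BD)^{-1}$, so $p$ divides no $\det(A-BD)$. However,
$$\det(A-BD)=4^{n(n-1)}\Big(4^n-\sum_{i=1}^n2^{i-1}d_i\Big).$$
As $D$ varies, the last factor runs through $2^n$ consecutive odd integers. One of them is a multiple of $p$, a contradiction.

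Therefore the product of $|\det E_\Omega|$ over the distinct matrices $\Omega$ is divisible by every odd prime up to $2^n$. By Chebyshev's estimate, the product of these primes is at least $2^{c'2^n}$ for an absolute constant $c'>0$. Taking logarithms proves the claim with $c=c'/5$. ∎

On this example the Picard iteration, with $\Omega=0$, already halves the error at each step. The exponential cost is thus due to exactness alone.

## 5 Conclusions

With a prescribed list of unrestricted parameter matrices, the MN iteration is a direct method for GAVE (1.1). For families of basic solutions, this is possible exactly when a uniform global error bound holds. It is possible for all right-hand sides exactly when the pair $(A,B)$ is regular. If $B$ has no zero column, the number of distinct coefficient matrices in a schedule that remains exact under small changes of $A$ is determined up to an additive term $6n^2$.

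Two questions are not settled here. The lower bounds do not cover real parameters of unlimited precision tuned to a single matrix $A$. Also, the auxiliary parameter matrices constructed here are dense in general, and it is not known for which pairs diagonal ones would suffice.
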